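# Near-Optimal Private Low Rank Approximation via Secure Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear-transformation model (LTM) of Burkhardt, Keller, Orlandi and Schwiegelshohn, every client sends one message, and only a public linear function of the messages is revealed. We determine the error of $(\varepsilon,\delta)$-differentially private rank-$k$ approximation in this model, up to logarithmic factors. If each client holds a row in the unit ball of $\mathbb R^d$ and sends $L\ge\tilde\Omega(d)$ bits, the optimal additive error in Frobenius norm is
$$\tilde\Theta\Big(k^{1/2}d^{1/4}\varepsilon^{-1/2}\,(1+kd/L)^{1/4}\Big).$$
With multiplicative error $1+\alpha$, our additive error is independent of the number of clients and only polylogarithmic in $1/\alpha$. In the normalization of Burkhardt et al., this improves their bound $\tilde O(kd^{3/2}\alpha^{-3}\varepsilon^{-1})$ to $\tilde O((kd)^{3/4}\varepsilon^{-1/2})$, using $\tilde O(d)$ bits per client. The matching lower bound holds for arbitrary client randomizers. It shows that central accuracy requires $\tilde\Omega(kd)$ bits per client.

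## 1 Introduction

Differential privacy gives its best accuracy when a trusted curator sees all the data. Replacing the curator by a secure computation is expensive in general, but cheap for linear functions, which servers can evaluate on secret shares without interacting. Burkhardt et al. [BKOS25] built the LTM around this fact.

Their main result concerns low rank approximation. Client $i$ holds row $a_i$ of $A\in\mathbb R^{n\times d}$, and the analyst wants a rank-$k$ orthogonal projection $P$ with small $\|A-AP\|_F$. Their mechanism avoids the polynomial dependence on $n$ of the local model. However, it loses polynomial factors in $k$, $d$ and $1/\alpha$ against the central model.

Long messages remove this loss: the servers can sum noisy copies of $a_ia_i^T$, which simulates the central mechanism of [DTTZ14] with $d^2$ numbers per client. The real issue is therefore communication.

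**Question 1.1.** What is the smallest error for private low rank approximation in the LTM when each client sends $L$ bits?

### 1.1 Our Contribution

Throughout, $\|a_i\|\le1$, $1\le k\le d/2$, and $\varepsilon,\delta,\alpha,\beta\in(0,1)$. Let $\mathrm{cost}(P)=\|A-AP\|_F^2$, and let $\mathrm{OPT}$ be its minimum over rank-$k$ projections. Define
$$E(L,\alpha)=\frac k\varepsilon\sqrt{d\Big(1+\frac{kd}{\alpha L}\Big)},\qquad \Lambda=\Big\lceil c_0\ln\frac{2d}{\alpha\beta\delta}\Big\rceil,$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 1.2 (Mechanism).** For every integer $\ell\ge1$ there is an LTM protocol that is $(\varepsilon,\delta)$-differentially private against $n/2$ corrupt clients, in which each client sends $O\big(d\ell\log\frac2\alpha\log\frac{nd}{\alpha\beta\delta\varepsilon}\big)$ bits. On every input, with probability at least $1-\beta$, its output satisfies:

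1. $\|A-AP\|_F\le(1+\alpha)\sqrt{\mathrm{OPT}}+O\big(\Lambda^2\sqrt{E(d\ell,1)}\big)$.
2. If $\alpha\ge k/d$, then $\mathrm{cost}(P)\le(1+\alpha)\mathrm{OPT}+O\big(\Lambda^4E(d\ell,\alpha)\big)$.

Since $\mathrm{OPT}\le n$, taking $\alpha=1/(2n)$ in part 1 removes the multiplicative error entirely, at the price of factors polylogarithmic in $n$.

**Theorem 1.3 (Lower bound).** There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $\alpha\le c$ and $\delta\le(\varepsilon/d)^3$. Consider any LTM protocol with $L$-bit messages that is $(\varepsilon,\delta)$-differentially private against $t'\ge0$ corrupt clients.

1. Let $n\ge E(L,1)$. If $\|A-AP\|_F\le(1+\alpha)\sqrt{\mathrm{OPT}}+\mathcal E$ with probability $2/3$ on every input, then $\mathcal E\ge c\sqrt{E(L,1)}$.
2. Let $\alpha\ge k/d$, $n\ge E(L,\alpha)/\alpha$ and $t'\ge E(L,\alpha)$. If $\mathrm{cost}(P)\le(1+\alpha)\mathrm{OPT}+\mathcal E$ with probability $2/3$ on every input, then $\mathcal E\ge cE(L,\alpha)$.

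In these ranges, both parts of Theorem 1.2 are optimal up to logarithmic factors. We do not give a mechanism for $\delta=0$ or for messages shorter than $d$ bits.

The bound of [BKOS25] is for entries of constant size, and its proof controls the unsquared norm. Table 1 therefore rescales our results to rows of norm at most $\sqrt d$, a class that contains $[-1,1]^d$.

*Table 1: Error in $\|A-AP\|_F$, omitting logarithmic factors.*

| | Message length | Multiplicative | Additive |
|---|---|---|---|
| [BKOS25] | $d/\alpha$ | $1+\alpha$ | $kd^{3/2}\alpha^{-3}\varepsilon^{-1}$ |
| [DTTZ14] run in the LTM | $d^2$ | $1$ | $k^{1/2}d^{3/4}\varepsilon^{-1/2}$ |
| Theorem 1.2, $\ell=1$ | $d$ | $1$ | $k^{3/4}d^{3/4}\varepsilon^{-1/2}$ |
| Theorems 1.2 and 1.3 (tight) | $L\ge d$ | $1$ | $k^{1/2}d^{3/4}\varepsilon^{-1/2}(1+kd/L)^{1/4}$ |

## 2 Related Work

**Private Low Rank Approximation.** The central mechanism of [DTTZ14] has excess squared error $\tilde O(k\sqrt d/\varepsilon)$. Distributed power methods [BDWY16, KKR26] send about $kd$ numbers per round over several rounds, with bounds that depend on a spectral gap.

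The closest algorithmic work is by Upadhyay [Upa18, Corollary 4]. He approximates $A^TA$ in Frobenius norm from a private sketch of size $\tilde O(kd/\alpha^2)$, with multiplicative error $1+\alpha$ and additive error $\tilde O(\sqrt{kd}/(\alpha\varepsilon))$. This anticipates the case of Theorem 1.2 with $\ell\approx k$ and constant $\alpha$. Our contributions are the range $\ell<k$, the dependence on $\alpha$, and the lower bound.

**Sketching and Distributed Noise.** Reconstructing a matrix from two random sketches is standard [CW09, HMT11, TYUC17], and private range finding goes back to [HR12]. Binomial noise shares come from [DKMMN06, ASYKM18]. Coordinate sampling is used for private mean estimation in [CSÖK23]. Here the sampling error in the sketch can grow like $\sqrt n$, and we must keep this growth out of the additive error.

**Lower Bounds.** We build on fingerprinting [BUV14] in its score form [CWZ23]. We combine it with the I-MMSE identity [GSV05] for an auxiliary Gaussian observation, a device familiar from stochastic localization [EM22]. Our reduction resembles the indexing reductions of [CW09]. Lower bounds for secure aggregation [CCKS22] concern an output as short as one message. They do not cover the LTM, whose output can have $nL$ bits.

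## 3 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $B^+$ for the pseudoinverse, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Let $C=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $P^*$ project onto its top $k$ eigenvectors. Put
$$\Delta(P)=\mathrm{cost}(P)-\mathrm{OPT}=\langle C,P^*-P\rangle .$$

In Sections 3–5, *whp* means with failure probability at most $(d\Lambda/\alpha)^{O(1)}e^{-\Lambda}$, where the exponent does not depend on $c_0$. We use $O(\Lambda)$ such events. For large $c_0$ they all hold with probability at least $1-\beta\delta/4$.

**Random Matrices.** We use the following standard facts [HMT11, Tro12, Ver18].

**Lemma 3.1.** Let $\Omega\in\mathbb R^{d\times w}$ have independent $\mathcal N(0,1/w)$ entries. Each statement fails with probability at most $e^{-w/32}$.

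1. For a fixed matrix $B$, $\|B\Omega\|\le2\|B\|+\|B\|_F/\sqrt w$.
2. For a fixed $U$ with at most $w/16$ orthonormal columns, $U^T\Omega$ has full row rank and $\|(U^T\Omega)^+\|\le2$.

**Lemma 3.2 (Matrix Bernstein).** Let $X_i$ be independent centered $d_1\times d_2$ matrices. Suppose that every $\|X_i\|^2$, as well as $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$, is at most $v$. Then $\|\sum X_i\|\le2\Lambda\sqrt v$ except with probability $(d_1+d_2)e^{-\Lambda}$.

Vectorizing gives a Frobenius form. If $\|X_i\|_F^2\le v$ and $\sum\mathbb E\|X_i\|_F^2\le v$, then $\|\sum X_i\|_F\le2\Lambda\sqrt v$ except with probability $(d_1d_2+1)e^{-\Lambda}$.

**Lemma 3.3.** Let $N\in\mathbb R^{d\times w}$ have independent centered subgaussian entries with variance proxy $s^2$, and fix $B$. Except with probability $O(e^{-\Lambda})$, we have $\|N\|\lesssim s\sqrt{d+w+\Lambda}$ and $|\langle N,B\rangle|\lesssim s\sqrt\Lambda\|B\|_F$.

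**Differential Privacy.** Adding $\mathcal N(0,\sigma^2)$ noise to each coordinate of a function of $\ell_2$-sensitivity $s$ is $(\varepsilon,\delta)$-differentially private if $\sigma>s\sqrt{2\ln(1.25/\delta)}/\varepsilon$ [DR14]. Also, $\mathrm{Bin}(2M,\frac12)-M$ is within total variation distance $O(M^{-1/2})$ of $\mathcal N(0,M/2)$ rounded to the nearest integer [CGS11, Theorem 7.1].

**Information.** Mutual information is measured in nats. Let $\theta$ be a square-integrable random vector and $O$ any random variable. Put $s_t=\sqrt t\,\theta+g_0$, with $g_0$ standard Gaussian and independent of $(\theta,O)$. The I-MMSE identity [GSV05], applied conditionally on $O$, states
$$I(\theta;s_T\mid O)=\tfrac12\int_0^T\mathbb E\|\theta-\mathbb E[\theta\mid O,s_t]\|^2\,dt .$$
Let $O'$ be a function of $O$. The chain rule gives $I(O;s_T\mid O')=I(\theta;s_T\mid O')-I(\theta;s_T\mid O)$. By orthogonality of conditional expectations,
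$$I(O;s_T\mid O')=\tfrac12\int_0^T\mathbb E\big\|\mathbb E[\theta\mid O,s_t]-\mathbb E[\theta\mid O',s_t]\big\|^2dt.\tag{1}$$

## 4 Privacy Guarantees in the LTM

To count bits, we state the model over finite groups, where secret sharing takes place.

**Definition 4.1.** An *LTM protocol with $L$-bit messages* first draws public coins $\omega$. Using $a_i$, $\omega$ and independent private coins, client $i$ computes a message $R_i$ in an abelian group $G_i$ of size at most $2^L$. The analyst receives $\omega$ and $\sum_iT_i(R_i)$. Here the $T_i$ are homomorphisms into a common abelian group, determined by $\omega$.

The protocol is *$(\varepsilon,\delta)$-differentially private against $t'$ corrupt clients* if, for every set $K$ with $|K|\le t'$, the view $\big(\omega,\sum_iT_i(R_i),(R_i)_{i\in K}\big)$ is $(\varepsilon,\delta)$-differentially private under replacement of one row outside $K$.

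This covers every public matrix over $\mathbb Z_q$ or a finite field. As for the sparse mechanism of [BKOS25], the coalition does not depend on the public coins. Additive secret sharing implements the protocol against all but one semi-honest server.

### 4.1 Sampled Covariance Sketches

A *sketch of width $w$* has parameters
$$p=\min\{1,\ell/w\},\qquad\rho=2\Lambda/p,\qquad\sigma=5\Lambda\sqrt\rho/\varepsilon,\qquad\eta=e^{-\Lambda}/n.$$
Let $h=\lceil np/4\rceil$ if $np\ge16\Lambda$, and $h=1$ otherwise. Let $M=\lceil2\sigma^2/(h\eta^2)\rceil$.

**Public coins.** Draw $\Omega$ as in Lemma 3.1. Independently assign each client a uniformly random set of $pw$ of the $w$ columns. Let $D_i$ be the diagonal indicator matrix of client $i$'s set.

**Randomizer function.** Row $i$ is *kept* if $\|\Omega^Ta_i\|_\infty^2\le2\Lambda/w$. Set $X_i=p^{-1}a_ia_i^T\Omega D_i$ for kept rows and $X_i=0$ otherwise, so that $\|X_i\|_F^2\le\rho$ always. The client takes its assigned columns of $X_i/\eta$ and rounds their entries to integers. It adds independent $\mathrm{Bin}(2M,\frac12)-M$ noise to each entry and sends the result modulo $q$.

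**Transformation function.** The servers place each message in its assigned columns and add. We choose $q$ larger than twice the largest possible absolute value of a sum, for which $\log q=O(\log\frac{nd}{\alpha\beta\delta\varepsilon})$ suffices. Multiplying the integer sums by $\eta$ gives $Y\in\mathbb R^{d\times w}$.

**The full protocol.** Let $r=\lceil\log_{16}(1/\alpha)\rceil$ and $w_s=32(k+\Lambda)16^s$. We run independent sketches of widths $w_0,\dots,w_{r+1}$ in parallel, together with a *validation sketch* of width $w_0$. This gives the message length in Theorem 1.2.

**Theorem 4.2.** The protocol is $(\varepsilon,\delta)$-differentially private against $n/2$ corrupt clients.

*Proof.* Fix the coalition and the honest client $i$ whose row changes. Call the coins good if, in every sketch, every column assigned to $i$ is assigned to at least $h$ honest clients. This is automatic when $h=1$. Otherwise a Chernoff bound gives failure probability at most $e^{-np/16}\le e^{-\Lambda}$ per column. So the coins are good except with probability $\delta/4$.

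Fix good coins. Consider the rounded entries of $X_i/\eta$ in the assigned columns of all sketches, each with $h$ honest noise shares added. The view is a post-processing of these numbers that does not use $a_i$.

Each sum of $h$ shares has variance $Mh/2\ge\sigma^2/\eta^2$. Replacing all these sums by rounded Gaussians costs total variation distance $O(\eta dw_{r+1})\le\delta/8$.

Now scale each sketch by $\eta/\sqrt\rho$. Its sensitivity, including rounding, is at most $3$, and its noise has standard deviation at least $5\Lambda/\varepsilon$. There are at most $\Lambda$ sketches, so the joint sensitivity is at most $3\sqrt\Lambda$. Since $\ln(5/\delta)\le\Lambda$, the Gaussian version is $(\varepsilon,\delta/4)$-differentially private. The total additive privacy parameter is at most $\delta/4+\delta/4+(1+e^\varepsilon)\delta/8\le\delta$. ∎

## 5 Low Rank Approximation in the LTM

For a sketch of width $w\ge w_0$, put
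$$\mu=1+\mathrm{OPT}/w,\qquad\zeta_w=\Lambda^3\varepsilon^{-1}\sqrt{(d+w)(1+w/\ell)}.$$
Note that $\Lambda^2\rho\lesssim\zeta_w$ and $\zeta_w\le\zeta_{16w}\le16\zeta_w$. We first separate the sources of error.

**Lemma 5.1.** We have $Y=C'\Omega+Z+N$, where $C'=\sum a_ia_i^T$ and $Z=\sum a_iz_i^T$ are sums over kept rows, and:

1. Whp, $(1-\gamma)C\preceq C'\preceq C$, where $\gamma=1/(dw_{r+1})$.
2. Given $\Omega$, the $z_i$ are independent and centered, with $\|z_i\|^2\le\rho$ and $\mathbb Ez_iz_i^T\preceq(\rho/w)I$.
3. Whp, $\|N\|\lesssim\zeta_w$. For any $B$ independent of the sketch's binomial noise, with $\|B\|_F\lesssim\sqrt d$, whp $|\langle N,B\rangle|\lesssim\zeta_w$.

*Proof.* Set $z_i=(p^{-1}D_i-I)\Omega^Ta_i$, and let $N$ collect the noise and rounding errors.

A row is dropped with probability at most $2we^{-\Lambda}$. Hence $\mathbb E\operatorname{tr}(C^+(C-C'))\le2wde^{-\Lambda}$, and Markov's inequality proves part 1.

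For a kept row, $\|z_i\|^2\le2\Lambda(1-p)/p\le\rho$. The diagonal of $D_i$ has covariance
$$p(1-p)\tfrac w{w-1}\big(I-\mathbf 1\mathbf 1^T/w\big)\preceq pI.$$
Thus $\mathbb Ez_iz_i^T\preceq p^{-1}(2\Lambda/w)I$, proving part 2.

Whp each column is assigned to $O(\Lambda h)$ clients. The scaled noise entries then have variance proxy $O(\Lambda\sigma^2)=O(\Lambda^4(1+w/\ell)/\varepsilon^2)$. The rounding error has Frobenius norm at most $n\eta\sqrt{dw}\le1$. Part 3 follows from Lemma 3.3. ∎

Although $Z$ can be large, the column space of $Y$ still captures the large directions of the data.

**Lemma 5.2.** Let $\Pi$ project onto the column space of $Y$, and let $\bar\Pi=I-\Pi$. Whp,
$$\|\bar\Pi C'\|+\|\bar\Pi C'\|_F/\sqrt w\lesssim\mu+\zeta_w.$$

*Proof.* Write $x=\|\bar\Pi C'\|$, so that $\|\bar\Pi C'^{1/2}\|\le\sqrt x$. Let $U$ hold the top $\min\{w/16,d\}$ eigenvectors of $C$, and put $R=I-UU^T$. Since $w/16-k\ge w/32$, we have $\|C^{1/2}R\|^2\le32\mu$ and $\|C^{1/2}R\|_F^2\le\mathrm{OPT}$. By Lemma 3.1 and $C'\preceq C$,
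$$\|\bar\Pi C'R\|+\|\bar\Pi C'R\Omega\|\le\sqrt x\,\big(\|C^{1/2}R\|+\|C^{1/2}R\Omega\|\big)\lesssim\sqrt{x\mu}.$$

Next apply Lemma 3.2 to $(C'+\mu I)^{-1/2}Z$, conditionally on $\Omega$. Each summand has squared norm at most $\rho$. The two variance terms are at most $\rho$ and
$$\frac\rho w\operatorname{tr}\big(C'(C'+\mu I)^{-1}\big)\le\frac\rho w\Big(k+\frac{\mathrm{OPT}}\mu\Big)\le2\rho.$$
As $\|\bar\Pi(C'+\mu I)^{1/2}\|^2\le x+\mu$, we get $\|\bar\Pi Z\|\lesssim\sqrt{\zeta_w(x+\mu)}$.

The identity $\bar\Pi Y=0$ reads $\bar\Pi C'U(U^T\Omega)=-\bar\Pi(C'R\Omega+Z+N)$. By Lemma 3.1, $U^T\Omega$ has a right inverse of norm at most $2$. Therefore
$$x\le\|\bar\Pi C'U\|+\|\bar\Pi C'R\|\lesssim\sqrt{x\mu}+\sqrt{\zeta_w(x+\mu)}+\zeta_w,$$
which gives $x\lesssim\mu+\zeta_w$.

Finally, the $j$th singular value of $\bar\Pi C'$ is at most $\min\{x,\lambda_j\}$. Hence $\|\bar\Pi C'\|_F^2\le kx^2+x\,\mathrm{OPT}\le w(x^2+x\mu)$. ∎

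The next lemma charges the sampling error to the excess cost of the output. This is what removes the dependence on $n$.

**Lemma 5.3.** Fix a projection $\Pi$ of rank at most $w$. Let $F=\sum a_iy_i^T$ be a sum over a fixed subset of the rows. Suppose the $y_i$ are independent and centered, with $\|y_i\|^2\le v$ and $\mathbb Ey_iy_i^T\preceq(v/w)\Pi$. Whp, every rank-$k$ projection $P$ satisfies
$$|\langle F,P-P^*\rangle|\lesssim\Lambda\sqrt{kv\,(\Delta(P)+k\mu)}.$$

*Proof.* Work in the eigenbasis of $C$. Put $D=P-P^*$, $\tau=\lambda_{k+1}$ and
$$\Gamma=|C-\tau I|+\mu I+(k/w)\tau P^*\succeq I.$$
The entry $(D^2)_{jj}$ equals $1-P_{jj}$ for $j\le k$ and $P_{jj}$ for $j>k$. Since $\operatorname{tr}P=k$, this gives
$$\operatorname{tr}(|C-\tau I|D^2)=\Delta(P),\qquad\operatorname{tr}D^2\le2k,\qquad\tau\operatorname{tr}(P^*D^2)\le\mathrm{cost}(P).$$
Consequently,
$$\|\Gamma^{1/2}D\|_F^2\le2\Delta(P)+3k\mu.\tag{2}$$

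We also claim that
$$\tau\operatorname{tr}(\Pi\Gamma^{-1})\le5w.\tag{3}$$
This is trivial if $\tau=0$. Otherwise, the indices $j\le k$ have $\tau/\Gamma_{jj}\le w/k$ and contribute at most $w$. The indices $j>k$ with $\lambda_j\ge\tau/2$ contribute at most $2\,\mathrm{OPT}/\mu\le2w$. The rest have $\tau/\Gamma_{jj}\le2$ and contribute at most $2\operatorname{tr}\Pi\le2w$.

Let $U_1,U_2,U_3$ project onto the coordinate sets $\{j\le k:\lambda_j>2\tau\}$, $\{j\le k:\lambda_j\le2\tau\}$ and $\{j>k\}$. We apply Lemma 3.2 three times. In each case every summand has rank at most one and squared norm at most $v$.

- For $\Gamma^{-1/2}U_1F$, the Frobenius variance is at most $v\operatorname{tr}(\Gamma^{-1}U_1C)\le2kv$. So its Frobenius norm is $O(\Lambda\sqrt{kv})$.
- For $U_2F\Gamma^{-1/2}$, the Frobenius variance is at most $2k\tau(v/w)\operatorname{tr}(\Pi\Gamma^{-1})\le10kv$ by (3). So its Frobenius norm is $O(\Lambda\sqrt{kv})$.
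- For $U_3F\Gamma^{-1/2}$, the two variance terms are at most $\tau(v/w)\operatorname{tr}(\Pi\Gamma^{-1})\le5v$ and $\mathrm{OPT}\cdot v/(w\mu)\le v$. So its spectral norm is $O(\Lambda\sqrt v)$.

None of these events depends on $P$. Now write
$$\langle F,D\rangle=\langle\Gamma^{-1/2}U_1F,\Gamma^{1/2}D\rangle+\langle(U_2+U_3)F\Gamma^{-1/2},D\Gamma^{1/2}\rangle.$$
The lemma follows from (2) and $\|D\Gamma^{1/2}\|_*\le\sqrt{2k}\,\|\Gamma^{1/2}D\|_F$. ∎

**Candidate projections.** For $s\le r$, take the sketch $Y$ of width $w_s$ and the sketch $\tilde Y$ of width $w_{s+1}$. Tildes refer to the latter, with $\tilde C$ the Gram matrix of its kept rows. Let $Q$ be an orthonormal basis of the column space of $Y$. The analyst computes
$$H=(Q^T\tilde\Omega)^+Q^T,\qquad\hat C=\tilde YH,$$
and lets $P_s$ project onto the top $k$ eigenvectors of $\hat C+\hat C^T$.

**Lemma 5.4.** Whp, $\Delta(P_s)\lesssim k(\mathrm{OPT}/w_s+\zeta_{w_s})$.

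*Proof.* Write $w=w_s$, $P=P_s$ and $D=P-P^*$. Condition on the first sketch, and let $x=\|\bar\Pi C'\|$. By Lemma 3.1, $\|H\|\le2$ and $\Pi\tilde\Omega H=\Pi$. So $J=\tilde\Omega H-I$ satisfies $J=\bar\Pi J$ and $\|J\|\lesssim\sqrt d$.

The choice of $P$ gives $\langle\hat C,D\rangle\ge0$, and hence $\Delta(P)\le\langle\hat C-C,D\rangle$. We expand
$$\hat C-C=(\tilde C-C)+(C'J+\tilde NH)+(\tilde C-C')J+\tilde ZH$$
and bound the inner product of each term with $D$.

*First term.* Since $0\preceq C-\tilde C\preceq\gamma C$, it contributes at most $\langle C-\tilde C,I-P\rangle\le\gamma\,\mathrm{cost}(P)$.

*Second term.* By Lemmas 3.1 and 5.2, $\|C'J\|\le2\|C'\bar\Pi\tilde\Omega\|+x\lesssim\mu+\zeta_w$. Also $\|\tilde NH\|\lesssim\zeta_w$. As $\|D\|_*\le2k$, this term contributes $O(k(\mu+\zeta_w))$.

*Third term.* We can write $\tilde C-C'=C^{1/2}GC^{1/2}$ with $\|G\|\le\gamma$. Moreover, $\|C^{1/2}\bar\Pi\|^2\le2x$. The matrix $C^{1/2}D$ has rank at most $2k$ and Frobenius norm at most $\sqrt{\mathrm{OPT}}+\sqrt{\mathrm{cost}(P)}$. So this term contributes at most
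$$O\big(\gamma\sqrt{dkx\,\mathrm{cost}(P)}\big)\le\mathrm{cost}(P)/w+O(kx).$$

*Fourth term.* Condition also on $\tilde\Omega$, and apply Lemma 5.3 with $y_i=H^T\tilde z_i$ and $v=4\tilde\rho$. Its hypotheses hold because $H^TH\preceq4\Pi$. This term contributes $O(\sqrt{k\zeta_w(\Delta(P)+k\mu)})$.

Altogether,
$$\Delta(P)\le\tfrac2w(\mathrm{OPT}+\Delta(P))+O\big(k(\mu+\zeta_w)\big)+O\Big(\sqrt{k\zeta_w(\Delta(P)+k\mu)}\Big).$$
Solving for $\Delta(P)$ proves the lemma. ∎

**Choosing a candidate.** The best width depends on $\mathrm{OPT}$, which the analyst estimates from the validation sketch $(\Omega,Y)$. Let $V$ be an orthonormal basis of $\ker(P_0\Omega)$, chosen as a function of $P_0\Omega$. Put $\Psi=\Omega V$ and $\hat T=|\langle YV,\Psi\rangle|$. The analyst outputs the candidate $P_s$ that minimizes $\hat T/w_s+\zeta_{w_s}$.

*Proof of Theorem 1.2.* Privacy and message length were established in Section 4.

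Condition on $P_0$ and $P_0\Omega$. Then $\Psi$ is distributed as $I-P_0$ times a $d\times(w_0-k)$ matrix of independent $\mathcal N(0,1/w_0)$ entries. Thus $\operatorname{tr}(\Psi^TC\Psi)$ is a combination of at most $d$ variables $\chi^2_{w_0-k}/w_0$, with nonnegative weights summing to $\mathrm{cost}(P_0)$. Whp all these variables lie in $[1/4,4]$, and likewise $\|\Psi\|_F\lesssim\sqrt d$. Now
$$\langle YV,\Psi\rangle=\operatorname{tr}(\Psi^TC'\Psi)+\sum_{i\text{ kept}}\langle V^Tz_i,\Psi^Ta_i\rangle+\langle N,\Psi V^T\rangle.$$
By Lemma 5.1, the first term lies between $\mathrm{cost}(P_0)/8$ and $4\,\mathrm{cost}(P_0)$, and the last has size $O(\zeta_{w_0})$. By Lemma 3.2, the middle term has size
$$O\big(\Lambda\sqrt{\rho\,\mathrm{cost}(P_0)}\big)\le\mathrm{cost}(P_0)/16+O(\zeta_{w_0}).$$
With Lemma 5.4 for $s=0$, this yields $\mathrm{OPT}\lesssim\hat T+\zeta_{w_0}$ and $\hat T\lesssim\mathrm{OPT}+k\zeta_{w_0}$. So $\hat T/w_s+\zeta_{w_s}\asymp\mathrm{OPT}/w_s+\zeta_{w_s}$ for every $s$, and the output satisfies
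$$\Delta(P)\lesssim k\min_{s\le r}\big(\mathrm{OPT}/w_s+\zeta_{w_s}\big).$$

For any $u\in[\alpha,1]$, the least $s$ with $16^s\ge1/u$ has $k/u\le w_s\lesssim\Lambda k/u$. Hence, simultaneously for all such $u$,
$$\Delta(P)\lesssim u\,\mathrm{OPT}+\frac{\Lambda^4k}\varepsilon\sqrt{\Big(d+\frac ku\Big)\Big(1+\frac k{u\ell}\Big)}.\tag{4}$$
Taking $u=\alpha$ gives part 2 with multiplicative error $1+O(\alpha)$.

For part 1, let $E'=\Lambda^4E(d\ell,1)$. The last term of (4) is $O(E'/u)$. Take the $u\in[\alpha,1]$ closest to $\sqrt{E'/\mathrm{OPT}}$, with $u=1$ if $\mathrm{OPT}=0$. Then $\Delta(P)\lesssim\alpha\,\mathrm{OPT}+\sqrt{E'\,\mathrm{OPT}}+E'$, and so
$$\sqrt{\mathrm{cost}(P)}\le(1+O(\alpha))\sqrt{\mathrm{OPT}}+O(\sqrt{E'}).$$
Running the protocol with $\alpha$ divided by a constant gives the stated bounds. ∎

## 6 Lower Bounds in the LTM

Linearity enters through one observation. Modulo the subgroup $T_i(G_i)$, the output does not depend on client $i$. Passing from this coset back to the output adds at most $L$ bits. We show that this limits how far client $i$ can move a posterior mean, which strengthens the fingerprinting argument.

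Let $d'=\lceil d/2\rceil$ and $m\le d/2$. Draw $\theta\in\mathbb R^{m\times d'}$ with independent standard Gaussian entries and rows $\theta_j$. For $i\le n_0$, independently draw a uniform $j_i\in[m]$ and $g_i\sim\mathcal N(0,I_{d'})$. Set
$$x_i=\theta_{j_i}+g_i,\qquad\bar x_i=\frac{x_i}{\max\{\|x_i\|,\sqrt{2d'}\}},\qquad a_i=\frac{(e_{j_i},\bar x_i)}{\sqrt2}\in\mathbb R^d.\tag{5}$$
The other clients hold fixed rows. Let $K$ be a coalition of at most $t'$ of these other clients. Put $W=\sum_{i\notin K}T_i(R_i)$ and $O=(\omega,W)$. Since $O$ is a function of the view, it is differentially private in each of the first $n_0$ rows.

**Lemma 6.1.** If $\delta\le(\varepsilon/d)^3$, then $\mathcal I=I(\theta;O)$ is finite and
$$\mathcal I\le3\varepsilon n_0\sqrt{\min\{L,\mathcal I\}/m}.$$

*Proof.* Finiteness holds because $\omega$ is independent of $\theta$, and $W$ takes at most $2^{nL}$ values given $\omega$. Let $O_i=(\omega,W+T_i(G_i))$ record the coset of $W$. With $s_t$ as in (1), define
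$$f_t=\mathbb E[\theta\mid O,s_t],\qquad f_t^0=\mathbb E[\theta\mid s_t]=\frac{\sqrt t\,s_t}{1+t},\qquad u_{i,t}=f_t-\mathbb E[\theta\mid O_i,s_t].$$
Put $\nu_{i,t}=(\mathbb E\|u_{i,t}\|_F^2)^{1/2}$. Given $O_i$, the variable $O$ takes at most $2^L$ values. So (1) and data processing give
$$\int_0^T\nu_{i,t}^2\,dt=2I(O;s_T\mid O_i)\le2\min\{L,\mathcal I\}.\tag{6}$$

*The score identity.* Let $\xi_i=e_{j_i}g_i^T$, and let $n_j$ count the indices with $j_i=j$. Given $s_t$, $O$ and all pairs $(j_i,x_i)$, the posterior mean of $\theta_j$ is
$$\frac{\sqrt t\,(s_t)_j+\sum_{j_i=j}x_i}{1+t+n_j}.$$
Hence $\sum_i\xi_i-(1+t)(\theta-f_t^0)$ has conditional mean zero. Taking its inner product with $f_t$ gives
$$\sum_i\mathbb E\langle f_t,\xi_i\rangle=(1+t)\,\mathbb E\langle f_t,\theta-f_t^0\rangle=(1+t)\,\mathbb E\|f_t-f_t^0\|_F^2.\tag{7}$$
The pair $(O_i,s_t)$ is independent of the centered variable $\xi_i$. Therefore $\mathbb E\langle f_t,\xi_i\rangle=\mathbb E\langle u_{i,t},\xi_i\rangle$.

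*Using privacy.* Let $\xi'$ be an independent copy of $\xi_i$. Let $\pi$ and $\pi'$ be the laws of $(u_{i,t},\xi_i)$ and $(u_{i,t},\xi')$. The variable $u_{i,t}$ is a function of $(O,s_t)$, and swapping $\xi_i$ with $\xi'$ changes one row. Conditioning on $\theta$, $s_t$ and all samples thus shows that $\pi$ and $\pi'$ are $(\varepsilon,\delta)$-indistinguishable. As measures,
$$|\pi-\pi'|\le(e^\varepsilon-1)\pi'+(\pi-e^\varepsilon\pi')_++(e^{-\varepsilon}\pi'-\pi)_+ .$$
The last two measures have mass at most $\delta$, and are dominated by $\pi$ and $\pi'$ respectively.

Under $\pi'$, the inner product has mean zero and second moment $\nu_{i,t}^2/m$. Also $\mathbb E\|\xi_i\|_F^6\le(d'+2)^3$. Applying Hölder's inequality with exponents $2,6,3$ to the last two measures gives
$$\mathbb E\langle u_{i,t},\xi_i\rangle\le\Big(\frac{e^\varepsilon-1}{\sqrt m}+2\delta^{1/3}\sqrt{d'+2}\Big)\nu_{i,t}\le\frac{4\varepsilon}{\sqrt m}\,\nu_{i,t},\tag{8}$$
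where we used $m(d'+2)\le d^2$.

*Integrating.* Apply (1) with constant $O'$, followed by (7), (8), Cauchy–Schwarz and (6):
$$I(O;s_T)\le\frac{2\varepsilon}{\sqrt m}\sum_{i\le n_0}\int_0^T\frac{\nu_{i,t}}{1+t}\,dt\le\frac{2\varepsilon n_0}{\sqrt m}\sqrt{2\min\{L,\mathcal I\}}.$$
As $T\to\infty$, we have $s_T/\sqrt T\to\theta$. Lower semicontinuity of mutual information finishes the proof. ∎

We next show that an accurate protocol reveals $\Omega(md)$ nats about $\theta$.

**Lemma 6.2.** There is an absolute constant $c_1\in(0,1/16]$ such that the following holds for sufficiently large $d$ and $\delta\le(\varepsilon/d)^3$. Let $m\le d/2$ be a multiple of $k$, let $b\ge d^{1/4}$ be an integer, and let $n\ge16mb$. Assume that $m=k$ or $t'\ge15kb$. Suppose that $\Delta(P)\le kb/1000$ with probability $2/3$ on every input with $\mathrm{OPT}\le mb$. Then
$$b>c_1\varepsilon^{-1}\sqrt{d(1+md/L)}.$$

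*Proof.* Use (5) with $n_0=mb$. Partition $[m]$ into sets of size $k$, and fix one such set $S$. For each $j\in S$, give the row $(e_j,0)$ to $15b$ further clients, called *hint clients*. All remaining rows are zero.

If $m=k$, take $K=\emptyset$. Otherwise let $K$ be the hint clients. In both cases $O$ does not depend on the choice of $S$. The output $P$ can be generated from $O$, by simulating the messages of $K$ with fresh private coins.

Let $P_S$ be the coordinate projection onto $S$. Then $\mathrm{OPT}\le\mathrm{cost}(P_S)\le mb$. Also $C=C_0+15bP_S$, where $C_0$ is the Gram matrix of the random rows.

*Typical inputs.* Below, $o(1)$ refers to $d\to\infty$. By Chernoff and Gaussian norm bounds, with probability $1-o(1)$ we have $\max_jn_j\le2b$ and $\|\theta\|\le3\sqrt{d'}$, and the matrix with rows $g_i$ has norm at most $3\sqrt{bd'}$. In this event,
$$\|C_0\|\le\tfrac12\Big(2b+\tfrac12(3\sqrt2+3)^2b\Big)\le15b.$$

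Put $v_j=b^{-1}\sum_{j_i=j}\bar x_i$. Then
$$bv_j-\frac{b\,\theta_j}{\sqrt{2d'}}=\sum_{j_i=j}\Big(\bar x_i-\frac{x_i}{\sqrt{2d'}}\Big)+\frac{(n_j-b)\theta_j+\sum_{j_i=j}g_i}{\sqrt{2d'}}.$$
Given the indices, $x_i\sim\mathcal N(0,2I)$. So each term in the first sum has second moment at most $\mathbb E(\|x_i\|^2/(2d')-1)^2=2/d'$. We have $\mathbb En_j^2\le2b^2$, and the last fraction has second moment at most $b$. Hence
$$\mathbb E\|v_j-\theta_j/\sqrt{2d'}\|^2\le(2/\sqrt{d'}+1/\sqrt b)^2=o(1).$$
Let $\kappa=1/2000$, and let the subscript $S$ collect the rows indexed by $S$. By Markov's inequality and concentration of $\|\theta_S\|_F^2$, with probability $1-o(1)$,
$$\|v_S-\theta_S/\sqrt{2d'}\|_F\le\kappa\sqrt k,\qquad\|v_S\|_F^2\ge0.48k.\tag{9}$$

*Accuracy implies correlation.* Let $B=(I-P_S)CP_S$. Its column $j\in S$ is $(0,bv_j/2)$. Let $\sigma_j$ and $\sigma'_j$, for $j\le k$, be the top singular values of $CP_S$ and $P_SCP_S$. Then $\sigma'_j\le\sigma_j\le\lambda_j\le30b$ and $\sum_j(\sigma_j^2-\sigma_j'^2)=\|B\|_F^2$. Thus
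$$\langle C,P^*-P_S\rangle\ge\sum_j(\sigma_j-\sigma'_j)\ge\frac{\|B\|_F^2}{60b}\ge\frac{kb}{500}.\tag{10}$$

For $j\in S$, let $\hat\theta_j$ be the last $d'$ coordinates of the $j$th column of $P$. Then $\|\hat\theta_S\|_F\le\sqrt k$.

On the diagonal block indexed by $S$, we have $C\succeq15bI$ and $P-P_S\preceq0$. On the complementary block, $C\preceq15bI$ and $P-P_S\succeq0$. So the diagonal blocks contribute at most $15b\operatorname{tr}(P-P_S)=0$ to $\langle C,P-P_S\rangle$. It follows that
$$\langle C,P-P_S\rangle\le2\langle B,P\rangle=b\,\langle v_S,\hat\theta_S\rangle.$$
If $\Delta(P)\le kb/1000$, then (10) gives $\langle v_S,\hat\theta_S\rangle\ge2\kappa k$. With (9), we obtain
$$\langle\theta_S,\hat\theta_S\rangle\ge\kappa k\sqrt{2d'}.\tag{11}$$

*Correlation implies information.* Event (11) has probability at least $2/3-o(1)\ge1/2$. If $\theta_S$ and $\hat\theta_S$ were independent, a Gaussian tail bound would give it probability at most $e^{-\kappa^2kd'}$. By data processing for relative entropy,
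$$I(\theta_S;O)\ge I(\theta_S;\hat\theta_S)\ge\tfrac12\kappa^2kd'-\ln2\gtrsim kd.$$
The $m/k$ blocks $\theta_S$ are independent, so $\mathcal I\ge\sum_SI(\theta_S;O)\gtrsim md$. Lemma 6.1 now yields
$$b=\frac{n_0}m\ge\frac{\max\{\sqrt{\mathcal I},\ \mathcal I/\sqrt L\}}{3\varepsilon\sqrt m}\gtrsim\frac1\varepsilon\sqrt{d\Big(1+\frac{md}L\Big)}.\qquad∎$$

*Proof of Theorem 1.3.* For the values of $m$ chosen below, let $b=\lfloor c_1\varepsilon^{-1}\sqrt{d(1+md/L)}\rfloor$. This is at least $d^{1/4}$ for large $d$.

For part 1, take $m=k$. Then $kb\asymp E(L,1)$ and $n\ge16kb$. On inputs with $\mathrm{OPT}\le kb$, the assumed guarantee gives
$$\Delta(P)\le3\alpha kb+4\mathcal E\sqrt{kb}+\mathcal E^2.$$
If $c$ is small and $\mathcal E<c\sqrt{E(L,1)}$, this is at most $kb/1000$, contradicting Lemma 6.2.

For part 2, take $m=k\lfloor1/(2000\alpha)\rfloor$. For small $c$ we have $k\le m\le d/2$ and $kb\asymp E(L,\alpha)$. The hypotheses give $n\ge16mb$ and $t'\ge15kb$. On inputs with $\mathrm{OPT}\le mb$, the assumed guarantee gives $\Delta(P)\le kb/2000+\mathcal E$. Lemma 6.2 therefore forces $\mathcal E>kb/2000\gtrsim E(L,\alpha)$. ∎

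## References

- [ASYKM18] N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS 2018.
- [BDWY16] M.-F. Balcan, S. Du, Y. Wang, A. W. Yu. An improved gap-dependency analysis of the noisy power method. COLT 2016.
- [BKOS25] J. Burkhardt, H. Keller, C. Orlandi, C. Schwiegelshohn. Distributed differentially private data analytics via secure sketching. ICML 2025; arXiv:2412.00497.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CCKS22] W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML 2022.
- [CGS11] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
- [CSÖK23] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. arXiv:2304.01541.
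- [CW09] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. 2023.
- [DKMMN06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [HR12] M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC 2012.
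- [KKR26] A. Koskela, T. Kulkarni, E. Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [TYUC17] J. Tropp, A. Yurtsever, M. Udell, V. Cevher. Practical sketching algorithms for low-rank matrix approximation. SIAM J. Matrix Anal. Appl., 2017.
- [Upa18] J. Upadhyay. The price of privacy for low-rank factorization. NeurIPS 2018; arXiv:1604.01429.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
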